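\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\Pm}{\mathcal P}
\newcommand{\Act}{\mathbb U}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\so}{\mathfrak o}
\newcommand{\bs}{\boldsymbol\sigma}

\begin{document}

\title[Ergodic MFG with constant value]{Mean Field Games with Ergodic Cost for Weakly Continuous Markov Processes: Constant Value in Place of Minorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

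\begin{abstract}
We study stationary mean field games with ergodic cost in discrete time. The cost, the transition kernel and the admissible actions may depend on the state-action law of the population. Assuming continuous costs and constraints, a weakly continuous kernel and a Lyapunov condition, we show that a solution exists whenever the optimal cost of a single agent does not depend on the initial state. No minorization or irreducibility is needed. A three-state example shows that existence can be lost if this constancy fails at just one state distribution. Constancy is not needed if the dynamics are uncoupled.

Under uniform drift and growth conditions, we also construct $N$-person Nash equilibria in local strategies for uncoupled dynamics. Under the same conditions, and without convexity, we identify the mean field solutions with the limits of approximate equilibria in suitably stationary local strategies. For this the dynamics must be uncoupled with constant optimal cost, or satisfy a Dobrushin condition.
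\end{abstract}

\maketitle

\section{\bf Introduction}
This article asks how much ergodicity a discrete time mean field game (MFG) with ergodic cost needs. In such a game an agent controls a Markov process in an environment $\mu$, which describes the population and which she cannot alter. The environment is a solution if it is the stationary law produced by an optimal response to it. These games go back to Huang, Malham\'e and Caines \cite{HMC} and to Lasry and Lions \cite{LL}. Two questions concern us: (1) whether a solution exists, and (2) whether the solutions are the limits of equilibria of $N$-person games.

We first recall what is known. Biswas \cite{B} treated both questions on $\sigma$-compact Polish spaces for \emph{uncoupled} dynamics, that is, dynamics which do not depend on $\mu$. His existence theorem assumes compact actions, and geometric drift, Harris recurrence and a minorization for all controls. It also needs a compact topology on the stationary controls for which the invariant laws are continuous in total variation. His convergence theorem assumes in addition a strictly convex Hamiltonian. For coupled dynamics, existence was proved by Wi\k{e}cek and Altman \cite{WA} for finite models, by Wi\k{e}cek \cite{W} on compact spaces under a minorization, and by Saldi \cite{S} on Polish spaces. Saldi assumes bounded costs, compact actions, a drift condition and a minorization on the whole space. The recent account in \cite{ASAK} lists these same four results.

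Approximate Nash equilibria are built from MFG solutions in \cite{S} for uncoupled dynamics, and in \cite{AKS} under contraction conditions. For diffusions, convergence of equilibria in local strategies is proved in \cite{LL,Fe,ABC}, and convergence of open-loop equilibria under displacement monotonicity in \cite{TZ}. Closed-loop equilibria can have other limits \cite{CR}, so a convergence theorem has to restrict the equilibria in some way.

Minorization excludes most deterministic systems and many systems with degenerate noise. In \cite{B,S} it provides a solution of the optimality equation that depends continuously on $\mu$. We do not use that equation. We show instead that the optimal cost from the \emph{worst} initial state is upper semicontinuous in $\mu$, and that this suffices for a fixed point argument. The same construction gives one stationary control that does well in every environment staying near $\mu$ on average. This control is the deviation that identifies the limits of Nash equilibria.

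Our contributions are as follows.
\begin{itemize}
\item[--] Under weak continuity (H1) and a Lyapunov condition (H2), a solution exists if the optimal cost is independent of the initial state (Theorem~\ref{T-exist}). It is enough that each stationary control have at most one invariant law. For uncoupled dynamics, (H1) and (H2) alone suffice. This contains the existence theorems of \cite{B,S}, and allows unbounded actions and costs, unstable controls and degenerate noise.
\item[--] If constancy fails at a single state distribution, there may be no solution, and not even a stationary population law with small regret (Example~\ref{E-none}).
\item[--] Under the uniform drift and growth condition (H3), uncoupled $N$-person games have a symmetric Nash equilibrium in local strategies, for a suitable initial law (Theorem~\ref{T-nash}).
\item[--] Under (H3) and constant optimal cost, the MFG solutions are exactly the limits of approximate Nash equilibria in two settings (Theorem~\ref{T-char}). One is uncoupled dynamics with independent, asymptotically stationary players. The other is coupled dynamics with a Dobrushin condition and stationary local strategies. No convexity or monotonicity is assumed.
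\end{itemize}

Several tools are borrowed. Occupation measures in ergodic control are classical \cite{Bo}. Fixed points on state-action laws go back to \cite{JR}; see \cite{CS} for an ergodic game with singular controls. The compactness approach to convergence follows \cite{Fi,La}. Condition (H2) is inspired by the structural hypothesis of \cite{ABP}. The recursion in Section~\ref{S-proof} is a controlled form of Garsia's proof of the maximal ergodic theorem \cite{Ga}, combined with compactness as in semi-uniform ergodic theorems \cite{SS}.

Section~\ref{S-model} describes the model and Section~\ref{S-mfg} states the existence theorem. Section~\ref{S-nash} introduces the $N$-person game and contains both fixed point arguments. Section~\ref{S-conv} treats convergence. The single-agent results used on the way are proved in Section~\ref{S-proof}.

\subsection{Notation}
For a separable metric space $Y$, $\Pm(Y)$ is the set of Borel probability measures with the weak topology. We write $m(g)=\int g\,dm$ and $\|m-m'\|=\sup_A|m(A)-m'(A)|$. Upper and lower semicontinuous are abbreviated usc and lsc. A function is inf-compact if its sublevel sets are compact. For $H\ge1$, the notation $g=\so(H)$ means that for every $\eps>0$ there is $C_\eps$ with $|g|\le\eps H+C_\eps$. Functions on, and subsets of, one factor of a product are lifted to the product without comment.

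\section{\bf Model and Assumptions}\label{S-model}
The state space $\X$ is a separable metric space and the action space $\Act$ is Polish. Points of $\Z=\X\times\Act$ are written $z=(x,u)$. The weak topology of $\Pm(\Z)$ is metrized by
\[
d(\mu,\nu)=\sup\{\mu(\varphi)-\nu(\varphi):\ \varphi\colon\Z\to[0,1]\text{ is $1$-Lipschitz}\}\le\|\mu-\nu\|.
\]
Fix an inf-compact $h\colon\Z\to[1,\infty)$. The sets $\K_L=\{\mu\in\Pm(\Z):\mu(h)\le L\}$ are convex and compact. Environments range over a nonempty set $\K=\K_R$, where $R$ is fixed.

For $\mu\in\K$ we are given nonempty sets $U(x,\mu)\subset\Act$, a kernel $P(dy|z,\mu)$ from $\Z$ to $\X$, and a cost $r_\mu(z)=r(z,\mu)\ge0$. We call $z$ \emph{admissible} if $u\in U(x,\mu)$, and write $P_\mu\varphi(z)=\int\varphi(y)P(dy|z,\mu)$.
\begin{itemize}
\item[{\bf (H1)}] On $\Z\times\K$, $r$ is continuous and $P$ is weakly continuous. The map $U$ has closed graph and is lower hemicontinuous.
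\end{itemize}

In the \emph{frozen problem} at $\mu$, a control $\sigma$ chooses $U_t\in U(X_t,\mu)$, possibly at random and using the past. Then $X_{t+1}$ has conditional law $P(\cdot|Z_t,\mu)$, where $Z_t=(X_t,U_t)$. A \emph{stationary} control is given by a kernel $v(du|x)$. A \emph{selector} is a deterministic stationary control, that is, a Borel map $f$ with $f(x)\in U(x,\mu)$. Let $m_T$ be the average of the laws of $Z_0,\dots,Z_{T-1}$. For $X_0=x$ put
\[
J(x,\sigma,\mu)=\limsup_{T\to\infty}m_T(r_\mu),\qquad J^*(x,\mu)=\inf_\sigma J(x,\sigma,\mu),
\]
\[
\varrho(\mu)=\inf_xJ^*(x,\mu),\qquad\bar\varrho(\mu)=\sup_xJ^*(x,\mu).
\]
\begin{itemize}
\item[{\bf (H2)}] There are a Borel $V\colon\X\to[0,\infty)$, a continuous $W\colon\X\to[0,\infty)$ and constants $b,\kappa,C\ge0$ such that:
\begin{itemize}
\item[(a)] for $\mu\in\K$ and admissible $z$,
\begin{equation}\label{drift}
P_\mu V(z)-V(x)+h(z)\le b+\kappa\,r_\mu(z);
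\end{equation}
\item[(b)] on $\Z\times\K$, $r+W\le Ch$ and $P_\mu W(z)$ is finite and continuous; moreover for each $\eps>0$ there is $C_\eps>0$ such that, on $\X\times\K$,
\begin{equation}\label{stab}
\inf_{u\in U(x,\mu)}(r_\mu+P_\mu W-\eps h)(x,u)<W(x)+C_\eps;
\end{equation}
\item[(c)] $b+\kappa\varrho(\mu)\le R$ for $\mu\in\K$.
\end{itemize}
\end{itemize}
Part (a) makes every control with finite cost stable. Part (b) provides such a control, and (c) keeps optimal responses in $\K$. A simple special case, with $W=0$, $\kappa=0$ and $b=R$, is blanket stability:
\begin{equation}\label{blanket}
P_\mu V-V+h\le R\ \text{ at admissible pairs},\qquad r=\so(h)\ \text{ on }\Z\times\K.
\end{equation}
If $\Z$ is compact, (H1) implies \eqref{blanket} with $h=R=1$ and $V=0$.

\begin{example}\label{E-old}
Consider the model of \cite{B} with $\X$ noncompact. Condition (A1) there gives the drift inequality in \eqref{blanket} with $h=\mathcal V$ and $V=\mathcal V/\beta_1$. Condition (A2), applied to constant controls, gives weak continuity. By (A4), weak and Wasserstein convergence of state marginals agree on $\K$, so $r$ is continuous, and (A5)(1) gives $r=\so(h)$. In \cite{S} the cost is bounded and $P_\mu w\le\alpha w+\mathrm{const}$ for an inf-compact $w$ and some $\alpha<1$. There \eqref{blanket} holds with $h=1+w$ and $V=w/(1-\alpha)$. In both papers each stationary control has a unique invariant law.
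\end{example}

\begin{example}\label{E-new}
Let $\X=\Act=U(x,\mu)=\R^n$ and $X_{t+1}=F(X_t,\mu)+U_t+\xi_t$. The $\xi_t$ are i.i.d.\ and square integrable, and may be discrete or zero. Put $h=1+|x|^2+|u|^2$. Suppose that $F$ and $r$ are jointly continuous, with $\mu$ ranging over $\Pm(\Z)$, and that $|F|\le C_1(1+|x|)$ and $h/C_1\le r\le C_1h$.

Then \eqref{drift} holds with $V=0$, $b=0$ and $\kappa=C_1$. If $W=C_2|x|^2$ with $C_2$ large, the action $u=-F(x,\mu)$ gives $r_\mu+P_\mu W\le W+C_3$. Hence $\varrho\le C_3$, and (H2) holds for large $R$. Also $J^*(\cdot,\mu)$ is constant, since a change of $X_0$ can be cancelled by shifting $U_0$. Here some controls are transient and no minorization need hold.
\end{example}

We close the section with some standard facts.

\begin{lemma}\label{L-basic}
Let $Y$ and $\Theta$ be separable metric spaces, and let \emph{(H1)} hold.
\begin{itemize}
\item[(i)] If $g\colon Y\times\Theta\to\R$ is usc and bounded above, then $(m,\theta)\mapsto m(g(\cdot,\theta))$ is usc on $\Pm(Y)\times\Theta$.
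\item[(ii)] Let $H\colon Y\to[1,\infty)$ be lsc. If $g=\so(H)$ and the restriction of $g$ to each set $\{H\le L\}$ is continuous, then $m\mapsto m(g)$ is continuous on each set $\{m:m(H)\le M\}$.
\item[(iii)] Selectors exist for every $\mu\in\K$. Let $Q\colon\Z\to\R$ be usc and $a\colon\X\to\R$ Borel. If $\inf_{u\in U(x,\mu)}Q(x,u)<a(x)$ on a Borel set, then some selector $f$ satisfies $Q(x,f(x))<a(x)$ on that set.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Apply the portmanteau theorem to $m_n\otimes\delta_{\theta_n}\to m\otimes\delta_\theta$.

(ii) Let $|g|\le\eps H+C_\eps$. Truncate $g$ at $\pm C_\eps$ and extend it from $\{H\le L\}$ by Tietze's theorem. This gives a bounded continuous $g'$ with $|g-g'|\le(\eps+2C_\eps/L)H$. So $m(g)$ is a uniform limit of continuous functions on $\{m(H)\le M\}$.

(iii) The map $U(\cdot,\mu)$ is weakly measurable, with nonempty closed values in a Polish space. By Castaing's theorem \cite[Chapter~18]{AB} there are selectors $f_n$ with $\{f_n(x)\}_n$ dense in $U(x,\mu)$ for all $x$. The set $\{u:Q(x,u)<a(x)\}$ is open, so we may take the first $f_n(x)$ that lies in it.
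\end{proof}

Let $\G(\mu)$ be the convex set of those $\pi\in\Pm(\Z)$ that are carried by the admissible pairs and satisfy $\pi(P_\mu\varphi)=\pi(\varphi)$ for all $\varphi\in\mathcal C_b(\X)$. By disintegration, these are the measures $\eta\otimes v=\eta(dx)v(du|x)$ in which $v$ is a stationary control and $\eta$ is an invariant law for it.

We often \emph{sum} a drift inequality, in the following sense. Let $\Psi,g_1,g_2\ge0$, and suppose $P_\mu\Psi+g_1\le\Psi+g_2$ at the pairs used by a control. Then induction gives $m_T(g_1)\le m_T(g_2)+\E\Psi(X_0)/T$.

\begin{lemma}\label{L-occ}
Let \emph{(H1)} and \eqref{drift} hold.
\begin{itemize}
\item[(i)] If $\mu_n\to\mu$ in $\K$, $\pi_n\in\G(\mu_n)$ and $\pi_n\to\pi$, then $\pi\in\G(\mu)$ and $\pi(r_\mu)\le\liminf\pi_n(r_{\mu_n})$.
\item[(ii)] For any control and initial law, every limit point of $(m_T)$ lies in $\G(\mu)$.
\item[(iii)] If $J=J(x,\sigma,\mu)<\infty$, then $\limsup m_T(h)\le b+\kappa J$. Hence $(m_T)$ is relatively compact, and its limit points satisfy $\pi(h)\le b+\kappa J$ and $\pi(r_\mu)\le J$.
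\end{itemize}
\end{lemma}
\begin{proof}
For (i), apply Lemma~\ref{L-basic}(i) to the indicator of the graph of $U$, to $\pm(P_\mu\varphi-\varphi)$ and to $-r$. For (ii), note that the admissible pairs form a closed set and that $|m_T(P_\mu\varphi-\varphi)|\le2\|\varphi\|_\infty/T$. For (iii), sum \eqref{drift} and use the lower semicontinuity of $h$ and $r_\mu$.
\end{proof}

\section{\bf Mean Field Games}\label{S-mfg}
We say that the \emph{value is constant} at $\mu$ if $\varrho(\mu)=\bar\varrho(\mu)$. There is a sufficient condition for this that does not involve the cost. A \emph{trap} is a Borel set $B\subset\X$ with $P(B|x,u,\mu)=1$ for all $x\in B$ and $u\in U(x,\mu)$. The frozen problem is \emph{indecomposable} if there are no trap $B$ and $\pi,\pi'\in\G(\mu)$ with $\pi(B)=1$ and $\pi'(B)=0$.

Indecomposability holds if every stationary control has at most one invariant law. Indeed, given such $\pi=\eta\otimes v$ and $\pi'=\eta'\otimes v'$, the control equal to $v$ on $B$ and to $v'$ elsewhere preserves both $\eta$ and $\eta'$.

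The following single-agent result is our tool, and is proved in Section~\ref{S-proof}. For related results, see \cite{GV} on maximal growth rates of dynamic programming operators, and \cite{Y} on almost everywhere constancy of the value.

\begin{theorem}\label{T-control}
Let \emph{(H1)} and \emph{(H2)} hold, and let $\mu\in\K$.
\begin{itemize}
\item[(i)] If $\pi=\eta\otimes v\in\G(\mu)$ and $\pi(r_\mu)<\infty$, then $\pi(r_\mu)=\int J(x,v,\mu)\,\eta(dx)$. Moreover $\varrho(\mu)=\min_{\pi\in\G(\mu)}\pi(r_\mu)$, and some minimizer lies in $\K$.
\item[(ii)] The function $\bar\varrho$ is bounded and usc on $\K$.
\item[(iii)] If the frozen problem at $\mu$ is indecomposable, the value is constant at $\mu$.
\end{itemize}
\end{theorem}

\begin{definition}
A measure $\mu=\eta\otimes v\in\K$ is \emph{self-consistent} if $\mu\in\G(\mu)$. It is an \emph{MFG solution} if, in addition, $J(x,v,\mu)=J^*(x,\mu)$ for $\eta$-almost every $x$.
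\end{definition}

Since $J\ge J^*\ge\varrho$, Theorem~\ref{T-control}(i) shows that
\begin{equation}\label{crit}
\mu\in\G(\mu),\quad\mu(r_\mu)=\varrho(\mu)\quad\Longrightarrow\quad\mu\text{ is an MFG solution}.
\end{equation}
The converse holds if the value is constant at $\mu$. We can now state the main result.

\begin{theorem}\label{T-exist}
Let \emph{(H1)} and \emph{(H2)} hold.
\begin{itemize}
\item[(i)] There is a self-consistent $\mu$ with $\varrho(\mu)\le\mu(r_\mu)\le\bar\varrho(\mu)$.
\item[(ii)] If the value is constant at every self-consistent $\mu$, an MFG solution exists. In particular, this is so if the frozen problems at these $\mu$ are indecomposable.
\item[(iii)] If $\varrho$ is usc, an MFG solution exists. In particular, this is so whenever $P$ and $U$ do not depend on $\mu$.
\end{itemize}
\end{theorem}
The proof is at the end of Section~\ref{S-nash}.

\begin{remark}[The optimality equation]\label{R-hjb}
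Let $\mu$ be as in \eqref{crit}, and suppose that $\psi+\varrho(\mu)=\min_u(r_\mu+P_\mu\psi)$ has a $\mu$-integrable solution. Then $r_\mu+P_\mu\psi-\psi-\varrho(\mu)$ is nonnegative on admissible pairs and has zero integral, so $\mu$ is carried by minimizing actions. Under the hypotheses of \cite{B} we therefore get a solution in the sense of that paper. By Example~\ref{E-old}, Theorem~\ref{T-exist} contains \cite[Theorem~3.2]{B} and \cite[Theorem~2.2]{S}.

In our generality the equation may have no continuous solution. Take $\X=[0,1]$, a single action, $X_{t+1}=X_t/(1+X_t)$ and $r=x$. The value is $0$, but $\sum_tX_t=\infty$ whenever $X_0>0$.
\end{remark}

The hypothesis in (ii) cannot be waived even for one state distribution.

\begin{example}\label{E-none}
Let $\X=\{0,1,2\}$ and $U(x,\mu)=\Act=\{1,2\}$. The cost depends only on the state: $r(0)=6$, $r(1)=0$, $r(2)=1$. Let $\eta=(\eta_0,\eta_1,\eta_2)$ be the state marginal of $\mu$, and define $\ell_0,\ell_1,\ell_2\in[0,1)$ by
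\begin{gather*}
2\ell_1=(\eta_1-\eta_2)^++(\tfrac13-\eta_0)^+,\qquad 2\ell_2=(\eta_2-\eta_1)^++(\tfrac13-\eta_0)^+,\\
2\ell_0=|\eta_1-\eta_2|+(\eta_0-\tfrac13)^+.
\end{gather*}
From $x\in\{1,2\}$ the agent moves to $0$ with probability $\ell_x$, and otherwise to $u$. From $0$ she moves to $u$ with probability $\ell_0$, and otherwise stays. Conditions (H1) and (H2) hold.

The frozen problem is indecomposable unless $\eta$ is uniform. If $\ell_0>0$, every nonempty trap contains $\{1,2\}$, and no invariant law is carried by $\{0\}$. If $\ell_0=0$ and $\eta$ is not uniform, then $\ell_1=\ell_2>0$ and $\delta_0$ is the only invariant law.

Now let $\mu$ be self-consistent. Then $\eta_1\ell_1+\eta_2\ell_2=\eta_0\ell_0$, that is,
\[
\bigl(\max\{\eta_1,\eta_2\}-\eta_0\bigr)|\eta_1-\eta_2|+(1-\eta_0)(\tfrac13-\eta_0)^+=\eta_0(\eta_0-\tfrac13)^+.
\]
If $\eta_0<\frac13$, the left side is positive and the right side is zero. Hence $\eta_0\ge\frac13$ and $\mu(r)\ge2$. If $\eta$ is not uniform, then $\ell_0>0$ and $\ell_j=0$ for some $j\in\{1,2\}$. Always playing $j$ shows that $J^*\le1$. If $\eta$ is uniform, then $\mu(r)=\frac73$ and $J^*(\cdot,\mu)=(6,0,0)$. So every self-consistent $\mu$ has regret
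\[
\mu(r)-\int J^*(x,\mu)\,\eta(dx)\ge\tfrac13 .
\]
In particular there is no MFG solution.
\end{example}

\section{\bf N-person Games and Nash Equilibria}\label{S-nash}
Empirical measures need not lie in $\K$. For the $N$-person game we therefore put $\K_\infty=\bigcup_L\K_L$ and $H(z,\nu)=h(z)+\nu(h)$. The function $H$ is inf-compact on $\Z\times\K_\infty$.
\begin{itemize}
\item[{\bf (H3)}] The sets $U(x,\mu)=U(x)$ do not depend on $\mu$. The data $r,P$ are defined on $\Z\times\K_\infty$, (H1) holds on each $\K_L$, and $r=\so(H)$. There are $\theta\in[0,1)$ and a Borel function $V$ on $\X$, with $0\le V\le Ch$, such that
\begin{equation}\label{driftN}
P_\nu V(z)-V(x)+h(z)\le(1-\theta)R+\theta\,\nu(h)
\end{equation}
for admissible $z$ and $\nu\in\K_\infty$.
\end{itemize}
This implies (H1) and \eqref{blanket}, hence (H2). It holds with $\theta=0$ in the model of \cite{B}, provided the functions $g_0,g_1$ in (A5)(2) there are bounded on compact sets.

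Let $N\ge2$. Player $i$ has state and action $Z^i_t=(X^i_t,U^i_t)$ and faces
\[
\mu^i_t=\frac1{N-1}\sum_{j\ne i}\delta_{Z^j_t}.
\]
Given the past, the next states are independent with laws $P(\cdot|Z^i_t,\mu^i_t)$. A \emph{strategy} chooses $U^i_t\in U(X^i_t)$ from all states up to time $t$ and all earlier actions. Players randomize independently. A strategy is \emph{local} if it uses only the player's own history. A \emph{profile} $\bs$ consists of $N$ strategies and an initial law with $\E V(X^i_0)<\infty$ for all $i$. The cost of player $i$ is
\[
J_i(\bs)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\,r(Z^i_t,\mu^i_t).
\]
We write $(\tau,\bs^{-i})$ for the profile in which player $i$ switches to $\tau$.

\begin{definition}
A profile is an \emph{$\eps$-Nash equilibrium against} a class of strategies if $J_i(\bs)\le J_i(\tau,\bs^{-i})+\eps$ for all $i$ and all $\tau$ in the class. For $\eps=0$ it is a \emph{Nash equilibrium} against that class.
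\end{definition}

\begin{theorem}\label{T-nash}
Let \emph{(H3)} hold, and let $P$ be independent of $\mu$, so that $\G(\mu)=\G$. For each $N\ge2$ there is $\eta\otimes v\in\G$ with the following property. If the initial states are i.i.d.\ with law $\eta$ and all players use $v$, the profile is a Nash equilibrium against all local strategies.
\end{theorem}

Unlike \cite[Theorem~4.1]{B}, this needs no recurrence, no minorization and no topology on controls. We begin with moment bounds, which hold for coupled dynamics as well.

\begin{lemma}\label{L-mom}
Let \emph{(H3)} hold. Then $\G(\mu)\subset\K$ for $\mu\in\K$. For every profile and every $i$,
\begin{equation}\label{mom}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E H(Z^i_t,\mu^i_t)\le4R.
\end{equation}
\end{lemma}
\begin{proof}
For $\pi\in\G(\mu)$, Jensen's inequality and \eqref{blanket} give
\[
0=\pi\bigl(P_\mu(V\wedge n)-V\wedge n\bigr)\le\pi\bigl((V+R-h)\wedge n-V\wedge n\bigr).
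\]
The last integrand is at most $R$ and tends to $R-h$. By Fatou's lemma, $\pi(h)\le R$.

Next add \eqref{driftN} over the players, use $\sum_i\mu^i_t(h)=\sum_jh(Z^j_t)$, and sum over time. The upper long-run mean of $\frac1N\sum_j\E h(Z^j_t)$ is then at most $R$. So that of $\E\mu^i_t(h)$ is at most $2R$. Summing \eqref{driftN} for player $i$ alone now bounds that of $\E h(Z^i_t)$ by $2R$.
\end{proof}

We use the Kakutani--Fan--Glicksberg theorem \cite[Corollary~17.55]{AB}. It says that a set-valued self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point, provided it has closed graph and nonempty convex values. Our space is that of finite signed measures on $\Z$ with the weak topology.

\begin{proof}[Proof of Theorem~\ref{T-nash}]
The convex set $\G$ is nonempty by Theorem~\ref{T-control}(i), and compact by Lemmas~\ref{L-occ}(i) and~\ref{L-mom}. Put
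\[
\Gamma(\pi',\pi)=\int r\Bigl(z_1,\frac1{N-1}\sum_{j\ge2}\delta_{z_j}\Bigr)\,\pi'(dz_1)\,\pi(dz_2)\cdots\pi(dz_N).
\]
Lemma~\ref{L-basic}(ii), on $\Z^N$ with weight $\sum_jh(z_j)$, shows that $\Gamma$ is continuous on each $\K_L\times\K_L$. It is affine in $\pi'$. Hence the map $\pi\mapsto\operatorname{argmin}_{\pi'\in\G}\Gamma(\pi',\pi)$ has a fixed point $\pi=\eta\otimes v\in\G$. Note that $\eta(V)\le CR$.

In the resulting profile each player pays $\Gamma(\pi,\pi)$. Suppose player $i$ switches to a local strategy. She remains independent of the others, whose pairs $Z^j_t$ are i.i.d.\ with law $\pi$ at each time. Her mean cost over $T$ steps is therefore $\Gamma(m_T,\pi)$. By \eqref{mom}, $m_T\in\K_{5R}$ for large $T$, and by Lemma~\ref{L-occ}(ii) its limit points lie in $\G$. So her cost is at least $\Gamma(\pi,\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-exist}]
Here only (H1) and (H2) are assumed. Let $\phi\colon\K\to\R$ be usc with $\phi\ge\varrho$, and put
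\[
\mathcal A(\mu)=\{\pi\in\G(\mu)\cap\K:\ \pi(r_\mu)\le\phi(\mu)\}.
\]
These sets are convex, and nonempty by Theorem~\ref{T-control}(i). Suppose $\mu_n\to\mu$, $\pi_n\in\mathcal A(\mu_n)$ and $\pi_n\to\pi$. By Lemma~\ref{L-occ}(i), $\pi\in\G(\mu)\cap\K$ and
\[
\pi(r_\mu)\le\liminf\pi_n(r_{\mu_n})\le\limsup\phi(\mu_n)\le\phi(\mu).
\]
So $\mathcal A$ has closed graph, and therefore a fixed point $\mu$. This $\mu$ is self-consistent and satisfies $\varrho(\mu)\le\mu(r_\mu)\le\phi(\mu)$.

By Theorem~\ref{T-control}(ii) we may take $\phi=\bar\varrho$, which proves (i). Part (ii) follows from (i), \eqref{crit} and Theorem~\ref{T-control}(iii).

For (iii), take $\phi=\varrho$ and use \eqref{crit}. If $P$ and $U$ do not depend on $\mu$, then $\varrho(\mu)$ is the infimum of $\pi(r_\mu)$ over the fixed set $\G\cap\K$. Each map $\mu\mapsto\pi(r_\mu)$ is continuous by dominated convergence, because $r\le Ch$. Hence $\varrho$ is usc.
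\end{proof}

\section{\bf Convergence of Nash equilibria}\label{S-conv}
We first prove convergence for profiles in which the population stays near one law and no single player can move it. We then verify this property in two settings. Throughout, $\bs^N$ is an $N$-person profile and $N$ runs through an infinite set of integers.

\begin{definition}
The sequence $(\bs^N)$ \emph{settles at} $\mu\in\K$ if
\begin{equation}\label{settle}
\delta_N(\mu):=\max_i\,\sup_\tau\,\limsup_{T\to\infty}\frac1T\sum_{t<T}\E^{(\tau,\bs^{N,-i})}d(\mu^i_t,\mu)\longrightarrow0 .
\end{equation}
The supremum is over all strategies of player $i$.
\end{definition}

\begin{theorem}\label{T-conv}
Let \emph{(H3)} hold, and let $(\bs^N)$ settle at $\mu$. Then $\mu$ is self-consistent, and the following hold.
\begin{itemize}
\item[(i)] Let $\bs^N$ be an $\eps_N$-Nash equilibrium against selectors, with $\eps_N\to0$. Then $\mu(r_\mu)\le\bar\varrho(\mu)$. If the value is constant at $\mu$, then $\mu$ is an MFG solution and $\max_i|J_i(\bs^N)-\varrho(\mu)|\to0$.
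\item[(ii)] Suppose that $\mu(r_\mu)=\varrho(\mu)$, and that under each $\bs^N$ the law of $(Z^i_t,\mu^i_t)$ does not depend on $i$. Then $\bs^N$ is an $\eps_N$-Nash equilibrium against all strategies, for some $\eps_N\to0$.
\end{itemize}
\end{theorem}

The two settings are the following.
\begin{itemize}
\item[{\bf (I)}] The kernel $P$ does not depend on $\mu$. The strategies are local, the initial states are independent, and the law of each $Z^j_t$ converges weakly as $t\to\infty$.
\item[{\bf (II)}] There are $\alpha,\beta\ge0$ with $\alpha+\beta<1$ such that, on $\Z\times\K_\infty$,
\begin{equation}\label{dob}
\|P(\cdot|z,\nu)-P(\cdot|z',\nu')\|\le\alpha\Ind_{\{z\ne z'\}}+\beta\,d(\nu,\nu').
\end{equation}
Each player $j$ uses a stationary control $v_j(du|x)$, which may depend on $N$.
\end{itemize}
The equilibria of Theorem~\ref{T-nash} are of type (I). So are those of \cite{B}, when the players start independently from their invariant laws.

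\begin{theorem}\label{T-char}
Let \emph{(H3)} hold, and fix one of the settings \emph{(I)} and \emph{(II)}.
\begin{itemize}
\item[(i)] Every sequence of profiles of that type has a subsequence that settles.
\item[(ii)] Suppose the value is constant at every self-consistent measure, which is automatic under \eqref{dob}. Then $\mu\in\K$ is an MFG solution if and only if some sequence of $\eps_N$-Nash equilibria of that type, with $\eps_N\to0$, settles at $\mu$. This holds for any class of deviations that contains the selectors.
\end{itemize}
\end{theorem}

The deviation we need comes from the next lemma, which is proved in Section~\ref{S-proof}.

\begin{lemma}\label{L-robust}
Let \emph{(H3)} hold, and let $\mu\in\K$, $\lambda>\bar\varrho(\mu)$ and $\eps>0$. There are a bounded Borel function $\Phi$, a selector $f$ and a constant $A$ such that
\begin{equation}\label{robust}
r(z,\nu)+P_\nu\Phi(z)-\Phi(x)\le\lambda+2\eps H(z,\nu)+A\,d(\nu,\mu)
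\end{equation}
for all $z=(x,f(x))$ and all $\nu\in\K_\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T-conv}]
\emph{Step 1: limits of occupation measures.} Write $\delta_N=\delta_N(\mu)$. Given $N,i,\tau$, let $\Lambda_T$ be the average over $t<T$ of the laws of $(Z^i_t,\mu^i_t)$ under $(\tau,\bs^{N,-i})$. Call $T$ \emph{good} if $T\ge N$ and
\[
\Lambda_T(H)\le5R,\qquad\Lambda_T(d(\cdot,\mu))\le\delta_N+\tfrac1N,\qquad\Lambda_T(r)\le J_i(\tau,\bs^{N,-i})+\tfrac1N.
\]
By \eqref{mom} and \eqref{settle}, all large $T$ are good.

For each $N$ let $\Lambda^N$ be a convex combination of such measures with good $T$. The sequence $(\Lambda^N)$ is tight in $\Z\times\K_\infty$. Each limit point has the form $\pi\otimes\delta_\mu$, with $\pi$ carried by the admissible pairs. For $\varphi\in\mathcal C_b(\X)$ and $g(z,\nu)=P_\nu\varphi(z)-\varphi(x)$, telescoping gives $|\Lambda^N(g)|\le2\|\varphi\|_\infty/N$. Apply Lemma~\ref{L-basic}(ii) to $g$ and to $r$. Along the convergent subsequence we get
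\begin{equation}\label{lim}
\pi\in\G(\mu),\qquad\Lambda^N(r)\to\pi(r_\mu)\ge\varrho(\mu).
\end{equation}
Since $i$ and $\tau$ may be chosen freely for each $N$, it follows that
\begin{equation}\label{lower}
\liminf_N\ \min_i\,\inf_\tau J_i(\tau,\bs^{N,-i})\ge\varrho(\mu).
\end{equation}

\emph{Step 2: the average player.} Let nobody deviate, take a $T$ that is good for all players, and let $\Lambda^N$ be the average of their measures $\Lambda_T$. Since $\sum_i\delta_{Z^i_t}=\sum_i\mu^i_t$, the first marginal of $\Lambda^N$ equals $\int\nu\,\Lambda^N(dz,d\nu)$. By convexity of $d$, it lies within $\delta_N+1/N$ of $\mu$. So $\pi=\mu$ in \eqref{lim}. Thus $\mu$ is self-consistent, and
\begin{equation}\label{mean}
\mu(r_\mu)=\lim_N\Lambda^N(r)\le\liminf_N\ \max_iJ_i(\bs^N).
\end{equation}

\emph{Step 3: proof of (i).} Let player $i$ switch to the selector $f$ of Lemma~\ref{L-robust}. Take $\nu=\mu^i_t$ in \eqref{robust} and sum over time. By \eqref{mom} and \eqref{settle},
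\[
J_i(\bs^N)-\eps_N\le J_i(f,\bs^{N,-i})\le\lambda+8\eps R+A\delta_N\qquad\text{for all }i.
\]
Let $N\to\infty$, and then $\eps\downarrow0$ and $\lambda\downarrow\bar\varrho(\mu)$. This gives $\limsup_N\max_iJ_i(\bs^N)\le\bar\varrho(\mu)$. Now (i) follows from \eqref{lower}, \eqref{mean} and \eqref{crit}.

\emph{Step 4: proof of (ii).} Here all players have the same $\Lambda_T$ and the same cost. In Step 2 we can choose $T$ so that also $\Lambda_T(r)\ge J_1(\bs^N)-1/N$. Then $J_1(\bs^N)\to\mu(r_\mu)=\varrho(\mu)$, and \eqref{lower} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-char}]
We begin with a uniform law of large numbers. Let $Z^1,\dots,Z^N$ be independent, and suppose the average $\bar\pi$ of their laws lies in $\K$. Let $m$ be their empirical measure and $m^i$ the empirical measure that omits $Z^i$. Then
\begin{equation}\label{lln}
\E\,d(m^i,\bar\pi)\le e_N,
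\end{equation}
where $e_N\to0$ does not depend on $i$ or on the laws. To see this, split $\{h\le L\}$ into Borel sets $A_1,\dots,A_n$ of diameter at most $\eps$. Replace a test function by its infimum on each $A_l$, and by $0$ elsewhere. This gives
\[
d(m^i,\bar\pi)\le\tfrac1N+\sum_l|m(A_l)-\bar\pi(A_l)|+\eps+m(h>L).
\]
The mean of the right side is at most $1/N+n/\sqrt N+\eps+R/L$, which proves \eqref{lln}.

(i) Since $\K$ is compact, it suffices to find $\mu_N\in\K$ with $\delta_N(\mu_N)\to0$.

In setting (I), let $\pi_j$ be the limit law of $Z^j_t$ and put $\mu_N=\frac1N\sum_j\pi_j$. By Lemmas~\ref{L-occ}(ii) and~\ref{L-mom}, $\mu_N\in\K$. A deviation of player $i$ leaves the other players independent and does not change their laws. So $\lim_t\E\,d(\mu^i_t,\mu_N)\le e_N$, and $\delta_N(\mu_N)\le e_N$.

In setting (II), fix $\nu\in\K$. The transition kernel of $v_j$ in the frozen problem at $\nu$ contracts total variation by the factor $\alpha$. It therefore has a unique invariant law $\eta_j(\nu)$, and \eqref{dob} gives
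\[
\|\eta_j(\nu)-\eta_j(\nu')\|\le\frac\beta{1-\alpha}\,d(\nu,\nu').
\]
By Lemma~\ref{L-mom}, $\nu\mapsto\frac1N\sum_j\eta_j(\nu)\otimes v_j$ maps $\K$ into itself. It is a strict contraction for $d$. Let $\mu_N$ be its fixed point.

Fix $i$ and $\tau$. For $j\ne i$ we build processes $\tilde Z^j$ alongside the game, starting from independent states with laws $\eta_j(\mu_N)$. At each step we proceed independently over $j$, given the past. Both $Z^j$ and $\tilde Z^j$ draw their actions from $v_j$, and they use the same action when their states agree. Their next states are drawn from a maximal coupling of $P(\cdot|Z^j_t,\mu^j_t)$ and $P(\cdot|\tilde Z^j_t,\mu_N)$. Then the $\tilde Z^j$ are independent stationary chains. Put
\[
p_t=\frac1{N-1}\sum_{j\ne i}\mathbb P(Z^j_t\ne\tilde Z^j_t),\qquad q_t=\E\,d(\mu^i_t,\mu_N).
\]
By \eqref{lln}, \eqref{dob} and $d(\mu^j_t,\mu^i_t)\le1/(N-1)$,
\[
q_t\le p_t+e_N,\qquad p_{t+1}\le\alpha p_t+\beta\bigl(q_t+\tfrac1{N-1}\bigr).
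\]
Hence $\delta_N(\mu_N)\le e_N+\beta\bigl(e_N+\frac1{N-1}\bigr)/(1-\alpha-\beta)$, which tends to $0$.

(ii) Under \eqref{dob} invariant laws are unique, so the value is constant by Theorem~\ref{T-control}(iii). The ``if'' part is Theorem~\ref{T-conv}(i). Conversely, let $\mu=\eta\otimes v$ be an MFG solution, so that $\mu(r_\mu)=\varrho(\mu)$. Let all players use $v$ from i.i.d.\ states with law $\eta$. This profile has the required type, and $\mu_N=\mu$ above. So the sequence settles at $\mu$, and Theorem~\ref{T-conv}(ii) applies.
\end{proof}

\begin{remark}
Our conclusions concern the costs and the population law. Under strict convexity, \cite[Theorem~5.1]{B} also treats relative value functions and the laws of individual players. The former need not exist here, by Remark~\ref{R-hjb}. The latter need not converge to a solution.

For an example, let $\X=\Act=\{0,1\}$, let the next state equal the action with probability $\frac34$, and let $r(x,u,\mu)=\mu(\{x\}\times\Act)$. Let $N=2n$, and let $n$ players always use each action. A player expects the fraction $\frac{4n-3}{8n-4}<\frac12$ of the others at the state she aims for. So this is a Nash equilibrium. The individual state laws are $(\frac34,\frac14)$ and $(\frac14,\frac34)$, whereas every MFG solution has state law $(\frac12,\frac12)$.
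\end{remark}

\section{\bf Proof of Theorem~\ref{T-control}}\label{S-proof}
This section relies only on the lemmas of Section~\ref{S-model}. Assume (H1) and (H2), and fix $\lambda>0$ and $L\ge R$. We take $L=R$, except in the proof of Lemma~\ref{L-robust}, where (H3) holds and $W=0$. For $\mu\in\K$ and $\delta\ge0$ put
\[
D(\mu,\delta)=\{\nu\in\K_L:d(\nu,\mu)\le\delta\},\qquad c(z,\nu)=r(z,\nu)+P_\nu W(z)-W(x)-\lambda.
\]
Starting from $\Phi_0=0$, define
\begin{align*}
Q_k(z,\mu,\delta)&=\sup_{\nu\in D(\mu,\delta)}\Bigl\{\max\{c(z,\nu),-k\}+\int\Phi_{k-1}(y,\mu,\delta)\,P(dy|z,\nu)\Bigr\},\\
\Phi_k(x,\mu,\delta)&=\min\Bigl\{0,\ \inf_{u\in U(x,\mu)}Q_k(x,u,\mu,\delta)\Bigr\}.
\end{align*}
This is the recursion of an agent who may stop at any time up to $k$, while an adversary picks the environment in $D(\mu,\delta)$. For $\delta=0$ it does not depend on $L$.

\begin{lemma}\label{L-phi}
The functions $\Phi_k$ have the following properties.
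\begin{itemize}
\item[(i)] We have $-k^2\le\Phi_k\le\Phi_{k-1}\le0$, and $Q_k$ and $\Phi_k$ are jointly usc.
\item[(ii)] Fix $\mu$ and let $\Phi_\infty=\lim_k\Phi_k(\cdot,\mu,0)$. Then $\{\Phi_\infty>-\infty\}$ is a trap. It contains no $x$ with $J^*(x,\mu)<\lambda$.
\item[(iii)] Fix $k\ge1$, $\mu$, $\delta$ and $\eps>0$, and write $\Phi=\Phi_k(\cdot,\mu,\delta)$. There is a selector $f$ such that, for $z=(x,f(x))$ and $\nu\in D(\mu,\delta)$,
\[
c(z,\nu)+P_\nu\Phi(z)-\Phi(x)\le\eps\qquad\text{whenever }\Phi(x)<0.
\]
If $\Phi(x)=0$, then $P_\nu\Phi(x,u)-\Phi(x)\le0$ for all $u$ and $\nu$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The inequalities follow by induction. Suppose $\Phi_{k-1}$ is usc. By Lemma~\ref{L-basic}(i), the expression in braces in $Q_k$ is usc in $(z,\nu,\mu,\delta)$. The map $D$ has closed graph and nonempty values in the compact set $\K_L$, so $Q_k$ is usc. Since $U$ is lower hemicontinuous, $\Phi_k$ is usc.

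(ii) Monotone convergence gives
\begin{equation}\label{sub}
\Phi_\infty(x)\le c(z,\mu)+P_\mu\Phi_\infty(z)\qquad\text{for admissible }z.
\end{equation}
As $c$ is finite and $\Phi_\infty\le0$, the set $\{\Phi_\infty>-\infty\}$ is a trap.

Now let $J(x,\sigma,\mu)<\lambda$. By Lemma~\ref{L-occ}(iii) and $r+W\le Ch$, all $r_\mu(Z_t)$ and $W(X_t)$ are integrable, and $\liminf_T\E W(X_T)<\infty$. Iterating \eqref{sub} under $\sigma$ gives
\[
\Phi_\infty(x)\le T\bigl(m_T(r_\mu)-\lambda\bigr)+\E W(X_T)-W(x).
\]
The right side has lower limit $-\infty$.

(iii) On $\{\Phi<0\}$ we have $\Phi=\inf_uQ_k$. Lemma~\ref{L-basic}(iii) gives a selector with $Q_k(x,f(x),\mu,\delta)<\Phi(x)+\eps$ there. Since $\Phi_k\le\Phi_{k-1}$, we have $c(z,\nu)+P_\nu\Phi(z)\le Q_k(z,\mu,\delta)$ for $\nu\in D(\mu,\delta)$. The last assertion holds because $\Phi\le0$.
\end{proof}

The next lemma is the controlled maximal inequality. It involves the closed sets
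\[
F_k(\mu)=\{x:\Phi_k(x,\mu,0)=0\},
\]
which decrease in $k$.

\begin{lemma}\label{L-max}
Let $\eps>0$ with $\eps\kappa\le\frac12$, take $C_\eps$ from \eqref{stab}, and put $M=b+2\kappa(\lambda+\eps b+C_\eps)$. For every $\mu\in\K$ and $k\ge1$ there is a selector $f$ such that, from every initial state $x$, we have $\limsup_Tm_T(h)\le M$ and
\begin{equation}\label{max}
(1-\eps\kappa)J(x,f,\mu)\le\lambda+\eps b+C_\eps\limsup_Tm_T(F_k(\mu)).
\end{equation}
\end{lemma}
\begin{proof}
Write $\Phi=\Phi_k(\cdot,\mu,0)$ and $F=F_k(\mu)$. Off $F$, use the selector of Lemma~\ref{L-phi}(iii). On $F$, use a selector with $r_\mu+P_\mu W-\eps h<W+C_\eps$. It exists by \eqref{stab} and Lemma~\ref{L-basic}(iii), because $h$ is lsc. Since $h\ge1$, at the pairs $(x,f(x))$ we have
\[
r_\mu+P_\mu(W+\Phi)-(W+\Phi)\le\lambda+\eps h+C_\eps\Ind_F.
\]
Add $\eps$ times \eqref{drift}, and put $\Psi=W+\Phi+k^2+\eps V\ge0$. Then
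\[
(1-\eps\kappa)r_\mu+P_\mu\Psi-\Psi\le\lambda+\eps b+C_\eps\Ind_F.
\]
Summing gives \eqref{max}. In particular $J(x,f,\mu)\le2(\lambda+\eps b+C_\eps)$, and Lemma~\ref{L-occ}(iii) gives the bound on $m_T(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-control}]
Lemma~\ref{L-max} shows that $\bar\varrho$ is bounded.

(i) We use the ergodic theorem for Markov kernels \cite[Chapter~2]{HL}. It says that if a kernel $S$ preserves a probability $\eta$ and $g\in L^1(\eta)$, then $\frac1T\sum_{t<T}S^tg$ converges $\eta$-almost everywhere and in $L^1(\eta)$. Apply it to the kernel of $v$ and to $g(x)=\int r_\mu(x,u)\,v(du|x)$. This gives the first assertion. It follows that $\pi(r_\mu)\ge\varrho(\mu)$ for all $\pi\in\G(\mu)$.

Conversely, Lemma~\ref{L-occ}(ii) and (iii) give $\pi_n\in\G(\mu)$ with
\[
\pi_n(r_\mu)\le\varrho(\mu)+\tfrac1n,\qquad\pi_n(h)\le b+\kappa\bigl(\varrho(\mu)+\tfrac1n\bigr).
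\]
A limit point of $(\pi_n)$ is a minimizer by Lemma~\ref{L-occ}(i). It lies in $\K$ by (H2)(c).

(ii) Fix $\mu_0\in\K$ and $\lambda>\bar\varrho(\mu_0)$. Let $\eps$ and $M$ be as in Lemma~\ref{L-max}. Let $K$ be the projection onto $\X$ of the compact set $\{h\le C_\eps M/\eps\}$. By Lemma~\ref{L-phi}(ii), the closed sets $F_k(\mu_0)$ decrease to the empty set. So $\Phi_k(\cdot,\mu_0,0)<0$ on $K$ for some $k$.

Since $\Phi_k$ is jointly usc and $K$ is compact, $F_k(\mu)\cap K=\emptyset$ for all $\mu$ near $\mu_0$. For these $\mu$ we have $C_\eps\Ind_{F_k(\mu)}\le\eps h/M$. Lemma~\ref{L-max} then gives
\begin{equation}\label{final}
\bar\varrho(\mu)\le\frac{\lambda+\eps b+\eps}{1-\eps\kappa}.
\end{equation}
As $\eps$ and $\lambda-\bar\varrho(\mu_0)$ are arbitrarily small, $\bar\varrho$ is usc at $\mu_0$.

(iii) Fix $\lambda>\varrho(\mu)$, and let $B$ be the trap $\{\Phi_\infty>-\infty\}$. Let $\pi^*=\eta^*\otimes v^*$ be a minimizer in (i). Then $J(x,v^*,\mu)=\varrho(\mu)$ for $\eta^*$-almost every $x$. By Lemma~\ref{L-phi}(ii), $\pi^*(B)=0$.

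We claim that $\pi(B)=0$ for every $\pi=\eta\otimes v\in\G(\mu)$. The measure $\int_{B\times\Act}P(\cdot|z,\mu)\,\pi(dz)$ is dominated by $\eta$, is carried by $B$, and has mass $\eta(B)$. So it equals $\eta(\cdot\cap B)$. If $\pi(B)>0$, it follows that $\pi$ conditioned on $B$ lies in $\G(\mu)$. Together with $\pi^*$, this contradicts indecomposability.

Take $\eps$ and $M$ as in Lemma~\ref{L-max}. Since $\bigcap_kF_k(\mu)\subset B$, the usc functions $\pi\mapsto\pi(F_k(\mu))$ decrease to $0$ on the compact set $\G(\mu)\cap\K_M$. By Dini's theorem, there is a $k$ for which the function is at most $\eps/C_\eps$ on this set. Under the selector of Lemma~\ref{L-max}, $(m_T)$ is relatively compact and its limit points lie in $\G(\mu)\cap\K_M$. As $F_k(\mu)$ is closed, $\limsup_Tm_T(F_k(\mu))\le\eps/C_\eps$. So \eqref{final} holds again. Letting $\eps\downarrow0$ and $\lambda\downarrow\varrho(\mu)$ gives $\bar\varrho(\mu)\le\varrho(\mu)$.
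\end{proof}

\begin{proof}[Proof of Lemma~\ref{L-robust}]
Now $W=0$. Choose $C_\eps>0$ with $r\le\eps H+C_\eps$, and let $K$ be the projection onto $\X$ of $\{h\le C_\eps/\eps\}$. By Lemma~\ref{L-phi}(ii) and compactness, $\Phi_k(\cdot,\mu,0)<0$ on $K$ for some $k$. This $k$ does not depend on $L$.

Put $A_0=C_\eps+k^2$ and $L=\max\{R,A_0/\eps\}$. By Lemma~\ref{L-phi}(i) there is $\delta>0$ such that $\Phi=\Phi_k(\cdot,\mu,\delta)$ is negative on $K$. Take $f$ from Lemma~\ref{L-phi}(iii), and let $\Delta$ denote the left side of \eqref{robust}. There are three cases.
\begin{itemize}
\item[--] If $\Phi(x)<0$ and $\nu\in D(\mu,\delta)$, then $\Delta\le\lambda+\eps$.
\item[--] If $\Phi(x)=0$, then $x\notin K$, so $\Delta\le r\le\eps H+C_\eps\le2\eps H$.
\item[--] If $\nu\notin D(\mu,\delta)$, then $\nu(h)>A_0/\eps$ or $d(\nu,\mu)>\delta$. Hence
\[
\Delta\le\eps H+A_0\le2\eps H+(A_0/\delta)\,d(\nu,\mu).
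\]
\end{itemize}
So \eqref{robust} holds with $A=A_0/\delta$.
\end{proof}

\end{document}
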